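\documentclass[12pt,twoside]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}

\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\pk}{pk}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The Exact Regret of Learning in Random Utility Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A decision-maker who applies a Random Utility Model (RUM) to cumulative payoffs has regret $O(\sqrt T)$ when the Hessian of the social surplus function has bounded trace (Melo, 2025). We replace this sufficient condition by a characterization. For every distribution of the shocks, number of alternatives $N$, horizon $T$ and learning parameter, we determine the worst-case regret up to a universal factor. We also find the exact leading constant: after tuning, regret is asymptotic to $\sqrt{2\kappa\Gamma T}$ for two explicit functionals $\kappa,\Gamma$ of the shocks, whenever these are finite. Applications include exact constants for nested logit and independent probit, and a necessary and sufficient condition for i.i.d.\ shocks to give the rate $\sqrt{T\log N}$. Finally, we optimize over all RUMs. Logit has $\kappa\Gamma=\log N$ and is never the best model. For large $N$ the best value lies between $\log N-0.0023$ and $\log N-0.0008$.
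\end{abstract}

\maketitle

\section{Introduction}\label{s1}

Since \citet{Thurstone} and \citet{McFadden78,McFadden81}, stochastic choice has mostly been described by the Random Utility Model (RUM). A decision-maker (DM) adds a random shock to the utility of each alternative and takes the largest sum. The distribution of the shocks is the modeler's choice, and logit, nested logit and probit are the familiar cases.

A DM who does not know the utilities can put cumulative past payoffs in their place. \citet{Melo} calls this rule the Social Surplus Algorithm (SSA), because its choice probabilities form the gradient of the social surplus function $\varphi$. It is the expected version of the perturbed leader of \citet{Hannan}. Melo's main theorem assumes that the shocks have mean zero, a density and full support, and that $2\Tr\nabla^2\varphi\le L$. It concludes that, for payoffs in $[-1,1]$, the tuned SSA has regret at most
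\begin{equation}\label{melo}
\sqrt{2\varphi(0)LT}
\end{equation}
after $T$ periods. In particular, average regret vanishes, which is Hannan consistency.

This bound is silent about models that violate its hypotheses. It also cannot rank the models that satisfy them, since a smaller upper bound need not mean a smaller regret. We address both issues by computing the worst-case regret itself.

Our contribution has four parts. First, with no assumption on the shocks, we determine the worst-case regret up to a factor of $27$, for all $N$, $T$ and values of the learning parameter (Theorem \ref{T1}). It follows that the SSA is Hannan consistent if and only if no difference of two shocks has an atom. The trace condition is therefore not needed for consistency, and neither are densities, moments or full support.

Second, we obtain the exact constant (Theorem \ref{T2}). Regret is $O(\sqrt T)$ if and only if the differences of the shocks are integrable and have bounded densities. In that case it is at most $\sqrt{2\kappa\Gamma T}$ for every $T$, and asymptotic to this quantity. Here $\Gamma$ equals $\varphi(0)$ for centered shocks, and $\kappa\le L$ is four times the peak density of the utility difference between two groups of alternatives.

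Third, we evaluate these quantities. For i.i.d.\ shocks we reduce them, up to universal factors, to one-dimensional functionals of the common distribution (Theorem \ref{T3}). This identifies the distributions that give the optimal order $\sqrt{T\log N}$. We find exact constants for nested logit, independent probit and exponential shocks. For probit and large $N$, the result improves the bound of \citet{ALST} by a factor $\sqrt2$ and is sharp.

Fourth, we ask which RUM learns best (Theorem \ref{T4}). Logit, that is, exponential weights, has $\kappa\Gamma=\log N$. We give one distribution of i.i.d.\ shocks with $\kappa\Gamma<\log N-0.0008$ for every $N\ge2$. The gain is small, and it has to be: for large $N$ every RUM, however its shocks are correlated, has $\kappa\Gamma>\log N-0.0023$.

Section \ref{s2} sets up the problem and states the two general theorems. Sections \ref{s3} and \ref{s4} treat generalized extreme value (GEV) models and independent shocks. Section \ref{s5} optimizes over RUMs. Section \ref{s6} discusses earlier work, including the arguments we borrow, and Section \ref{s7} lists what remains open. All proofs are in Appendix \ref{Proofs}.

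\smallskip
\noindent\textbf{Notation.} The alternatives are $A=\{1,\dots,N\}$, with $N\ge2$. For $v\in\RR^N$, $I(v)$ is the smallest index of a largest coordinate, and $\gap(v)\ge0$ is the largest coordinate minus the second largest. A sign vector is an element of $\{-1,1\}^N$. For a real random variable $X$ we put
\[
\pk(X)=\sup_{a<b}\frac{\PP(a<X\le b)}{b-a}\in(0,\infty].
\]
This is the essential supremum of the density of $X$, and is infinite if there is no density. We write $\|f\|_2$ for the $L^2(\RR)$ norm, and $a\asymp b$ when $a/b$ is bounded above and below by positive constants.

\section{Online decision problems and worst-case regret}\label{s2}

In period $t=1,\dots,T$ the DM picks a probability vector $x_t$ on $A$. She then sees a payoff vector $u_t\in[-1,1]^N$ and earns $\langle u_t,x_t\rangle$.\footnote{For payoffs bounded by $u_{\max}$, multiply $\eta$ and every regret by $u_{\max}$.} Let $\theta_t=u_1+\dots+u_t$ and $\theta_0=0$.

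A RUM is given by an arbitrary random vector $\epsilon$ in $\RR^N$. Its choice probabilities at the utility vector $z$ are $p_i(z)=\PP(I(z+\epsilon)=i)$. The SSA with parameter $\eta>0$ plays
\[
x_t=p(\theta_{t-1}/\eta).
\]
We call the RUM \emph{tie-free} if no difference $\epsilon_i-\epsilon_j$ with $i\ne j$ has an atom. If it is tie-free and $\epsilon$ is integrable, then $p=\nabla\varphi$ for $\varphi(z)=\EE\max_j(z_j+\epsilon_j)$. So our definition extends that of \citet{Melo}.

\begin{definition}
The regret of the SSA, its worst-case regret, and its tuned worst-case regret are
\[
R^T=\max_{i\in A}\theta_{iT}-\sum_{t=1}^T\langle u_t,x_t\rangle,\qquad
W(T,\eta)=\sup_{u_1,\dots,u_T}R^T,\qquad W_T=\inf_{\eta>0}W(T,\eta).
\]
\end{definition}

\subsection{A two-sided bound}
Regret has two sources. Large shocks can hide the best alternative for a long time, and near ties let small changes in payoffs reverse the DM's choice. To measure them, let $D_i=\max_j\epsilon_j-\epsilon_i$ and define
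\[
B(T,\eta)=\max_{i\in A}\EE\min\{\eta D_i,\,2T\},\qquad
Q(h)=\sup_{z\in\RR^N}\PP\big(\gap(z+\epsilon)\le h\big).
\]
Our first theorem says that these two quantities account for all of the regret.

\begin{theorem}\label{T1}
For every RUM, every $T\ge1$ and every $\eta>0$,
\[
W(T,\eta)\ \le\ B(T,\eta)+2T\,Q(1/\eta)\ \le\ 27\,W(T,\eta).
\]
\end{theorem}

The supremum defining $Q$ includes utility vectors that cannot be reached in $T$ periods. The lower bound holds nonetheless, because near ties at distant utilities require large shocks, and these are already counted in $B$.

\begin{corollary}\label{C1}
We have $W_T=o(T)$ if and only if the RUM is tie-free. In that case the horizon need not be known: the rule $x_t=p(\theta_{t-1}/\eta_t)$ has worst-case regret $o(T)$ for every nondecreasing positive sequence with $\eta_t\to\infty$ and $\eta_t/t\to0$.
\end{corollary}

\subsection{The leading constant}
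For disjoint nonempty sets $S,S'\subset A$ and $z\in\RR^N$, let
\[
X_{S,S'}(z)=\max_{i\in S}(z_i+\epsilon_i)-\max_{j\in S'}(z_j+\epsilon_j).
\]

\begin{definition}
The \emph{bias} and the \emph{curvature} of a RUM are
\[
\Gamma=\max_{i\in A}\EE D_i,\qquad
\kappa=4\sup_{z\in\RR^N}\ \max_{\emptyset\ne S\subsetneq A}\ \pk\big(X_{S,A\setminus S}(z)\big).
\]
\end{definition}

\begin{theorem}\label{T2}
For every RUM the following hold.
\begin{itemize}
\item[(i)] $\Gamma$ is finite if and only if all differences $\epsilon_i-\epsilon_j$, $i\neq j$, are integrable. $\kappa$ is finite if and only if they all have bounded densities.
\item[(ii)] If both are finite, then $W(T,\eta)\le\eta\Gamma+\kappa T/(2\eta)$ for all $T$ and $\eta$. Moreover,
\[
W_T\le\sqrt{2\kappa\Gamma T}\quad\text{for all }T,\qquad\text{and}\qquad
\lim_{T\to\infty}\frac{W_T}{\sqrt T}=\sqrt{2\kappa\Gamma}.
\]
\item[(iii)] If either is infinite, then $W_T/\sqrt T\to\infty$.
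\end{itemize}
\end{theorem}

To compare with (\ref{melo}), let the shocks be centered, so that $\Gamma=\varphi(0)$, and let $\varphi$ be twice continuously differentiable. By Lemma \ref{L3} below, $\kappa$ is the supremum of $u^\top Hu$ over Hessians $H=\nabla^2\varphi(z)$ and sign vectors $u$. The average of $u^\top Hu$ over sign vectors is $\Tr H$. The maximum is at most $\sum_{i,j}|H_{ij}|=2\Tr H$, since $H$ has zero row sums and nonpositive off-diagonal entries. Hence the smallest admissible $L$ satisfies $L/2\le\kappa\le L$. The trace condition, which is superfluous for consistency, is thus necessary for the rate $\sqrt T$.

\section{Exact regret in GEV models}\label{s3}

The generalized nested logit (GNL) model of \citet{WK} is the GEV model with generator
\[
G(y)=\sum_{k=1}^K\Big(\sum_{i\in A}(\alpha_{ik}y_i)^{1/\lambda_k}\Big)^{\lambda_k},
\qquad 0<\lambda_k\le1,\quad\alpha_{ik}\ge0,\quad\sum_k\alpha_{ik}=1.
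\]
Nest $k$ consists of the $i$ with $\alpha_{ik}>0$. With centered shocks, $\varphi(z)=\log G(e^{z_1},\dots,e^{z_N})$. Nested logit (NL) is the case of disjoint nests, and multinomial logit (MNL) is the case $\lambda_k\equiv1$. Let $\lambda_*$ be the least $\lambda_k$ among nests with at least two members, with $\lambda_*=1$ if there is no such nest.

\begin{proposition}\label{P1}
Every GNL model has $\Gamma=\log G(1,\dots,1)$ and $\kappa\le1/\lambda_*$. An NL model with nests of sizes $N_1,\dots,N_K$ has $\kappa=1/\lambda_*$, and so
\[
\lim_{T\to\infty}\frac{W_T}{\sqrt T}=\sqrt{\frac2{\lambda_*}\log\sum_{k=1}^KN_k^{\lambda_k}}.
\]
\end{proposition}

The GNL bound of \citet{Melo} has $2/\min_k\lambda_k-1$ in place of $1/\lambda_*$. For NL, the smoothness modulus $1/\min_k\lambda_k$ is due to \citet{MNS21}. Proposition \ref{P1} shows that the resulting regret is actually incurred, so strong correlation within a nest has a cost that no choice of $\eta$ removes.

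\section{The SSA and independent shocks}\label{s4}

In this section the shocks are i.i.d.\ with a continuous distribution function $F$. By Corollary \ref{C1}, continuity is necessary for consistency.

\subsection{The order of regret}
For $0<s\le1$, let $\xi_s,\xi_s'$ be independent, each distributed as $\epsilon_1$ conditioned on $F(\epsilon_1)\ge1-s$. Define
\[
C_N(h)=\sup_{1/N\le s\le1}\PP(|\xi_s-\xi_s'|\le h),\qquad
K_N=\sup_{1/N\le s\le1}\frac1{s^2}\int_{\{F\ge1-s\}}f(x)^2\,dx.
\]
Here $f$ is the density of $F$, and $K_N=\infty$ if there is none.

\begin{theorem}\label{T3}
For all continuous $F$, all $N\ge2$ and all $h>0$,
\[
\tfrac19\,C_N(h)\le Q(h)\le26\,C_N(h),\qquad \tfrac19\,K_N\le\kappa\le104\,K_N.
\]
Consequently $\lim_T W_T/\sqrt T\asymp\sqrt{K_N\Gamma}$, with universal constants.
\end{theorem}

No algorithm has worst-case regret of smaller order than $\sqrt{T\log N}$ for large $T$ \citep{CBL}. Theorem \ref{T3} says that $F$ attains this order exactly when $K_N\Gamma=O(\log N)$. If the hazard rate $f/(1-F)$ is at most $b$, then $K_N\le b/2$. The next example shows that $K_N$ can stay bounded even when $f$ is unbounded. It also shows that every exponent in $(1/2,1)$ occurs among centered shocks with a density and full support.

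\begin{example}\label{E1}
Let $f(x)$ be proportional to $|x|^{\alpha-1}e^{-|x|}$, with $0<\alpha<1$. If $\alpha>1/2$, then $W_T=O(\sqrt{T\log N})$ uniformly in $N$ and $T$. For fixed $N$, we have $W_T\asymp\sqrt{T\log T}$ if $\alpha=1/2$, and $W_T\asymp T^{1/(1+2\alpha)}$ if $\alpha<1/2$.
\end{example}

\subsection{Exact constants}
Call $F$ \emph{regular} if its density is continuous and positive on some interval $(a,\infty)$, $a\ge-\infty$, and vanishes elsewhere. For regular $F$, define $\rho:(0,\infty)\to(0,\infty)$ by
\begin{equation}\label{rho}
\rho\big(-\log F(x)\big)=f(x)/F(x).
\end{equation}
The Gumbel distribution, which generates MNL, has $\rho(s)=s$. The curvature can be computed on both sides of this linear case.

\begin{proposition}\label{P2}
Let $F$ be regular.
\begin{itemize}
\item[(i)] If $\rho$ is concave, then $\kappa\le N^2\int f^2F^{N-2}$, with equality for even $N$.
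\item[(ii)] If $\rho$ is convex and $\rho(0+)=0$, then $\kappa=4\int f^2$ for every $N$.
\end{itemize}
\end{proposition}

\begin{corollary}\label{C2}
For standard normal shocks, let $m_N=\EE\max_i\epsilon_i$. Then
\[
W_T\le m_N\sqrt{\frac{2NT}{N-1}},
\]
with asymptotic equality as $T\to\infty$ for even $N$. For standard exponential shocks, $W_T\le2\sqrt{T\sum_{j=2}^N1/j}$, with asymptotic equality for every $N$.
\end{corollary}

Since $m_N\sim\sqrt{2\log N}$, the probit constant is asymptotic to $2\sqrt{\log N}$. The bound of \citet{ALST} is $2\sqrt{2\log N}$, and the MNL constant is $\sqrt{2\log N}$.

\section{The best random utility model}\label{s5}

The product $\kappa\Gamma$ does not depend on the scale of the shocks, and by Theorem \ref{T2} it ranks RUMs by long-run regret. Let $c_N$ be its infimum over all RUMs on $N$ alternatives with finite bias and curvature. MNL gives $c_N\le\log N$.

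We improve on MNL by replacing the left tail of the Gumbel density with a straight line. With $x_0=-\log(3/2)$, let
\[
F_*(x)=\begin{cases}
\exp(-e^{-x}),& x\ge x_0,\\[2pt]
e^{-3/2}\big(1+\tfrac34(x-x_0)\big)^2,& x_0-\tfrac43\le x\le x_0,\\[2pt]
0,& x\le x_0-\tfrac43.
\end{cases}
\]
Two constants enter the result:
\begin{align*}
\delta_0&=\int_{3/2}^\infty\frac{e^{-s}}s\,ds-\frac49e^{-3/2}=0.00085\ldots,\\
\delta_1&=\int_0^\infty\frac{e^{-s}}s\Big(1-\frac{s\sqrt{\cosh s}}{\sinh s}\Big)^2ds=0.00224\ldots
\end{align*}

\begin{theorem}\label{T4}
\begin{itemize}
\item[(i)] For every $N\ge2$, i.i.d.\ shocks with distribution $F_*$ have $\kappa=1$ and $\Gamma\le\log N-\delta_0$. Hence they satisfy $W_T\le\sqrt{2(\log N-\delta_0)T}$ for all $T$, and $c_N\le\log N-\delta_0$.
\item[(ii)] As $N\to\infty$, $c_N\ge\log N-\delta_1-o(1)$.
\end{itemize}
\end{theorem}

The failure of full support in (i) is immaterial. Adding independent $N(0,\tau^2)$ noise to each shock does not increase $\kappa$, as one sees by conditioning on the noise, and it increases $\Gamma$ by at most $\tau\sqrt{2\log N}$. After centering, we obtain for small $\tau$ a model that satisfies the hypotheses of (\ref{melo}) and still beats MNL.

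Part (ii) has to be asymptotic. For $N=2$, a uniformly distributed difference $\epsilon_1-\epsilon_2$ gives $\kappa\Gamma=1/2$, well below $\log2$. Gains of this size disappear for large $N$ because a small random sample of the shocks is nearly i.i.d.\ conditionally on the whole vector. The proof bounds the expected maximum of such a sample, and then passes to the full menu by means of a Gaussian utility vector.

\section{Related literature}\label{s6}

The upper bounds in Theorems \ref{T1} and \ref{T2} rest on known arguments. The first uses the be-the-leader inequality of \citet{Hannan} and \citet{KV}, extended to varying parameters by \citet{HP}. Controlling changes of leader through near ties also appears in \citet{DLN}. The second uses the smoothing analysis of \citet{ALST}, who single out the product of a bias and a smoothness parameter. What is new in these two theorems is that, with suitably defined quantities, the bounds can be reversed for every distribution.

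The closest lower bound is that of \citet{GPS} for exponential weights. They obtain the exact constant for even $N$, and come within a factor $\sqrt{1-N^{-2}}$ of it for odd $N$. We borrow their adversary, which first oscillates and then favors a single alternative. We add a round trip to the utilities at which the model is most sensitive. This handles arbitrary shocks and, through Proposition \ref{P1}, gives the MNL constant for odd $N$ as well. \citet{GM} prove lower bounds of a different kind, on individual sequences, for regularized leaders.

In discrete choice, \citet{MNS22} express the relevant norm of $\nabla^2\varphi$ as a maximum over subsets of alternatives, and our $\kappa$ is a version of their formula that needs no derivatives. They also show that bounded densities of the differences make $\varphi$ smooth, with a converse for $N=2$. \citet{MM} deduce an $O(\sqrt T)$ regret bound whose smoothness constant is of order $N^2$ for i.i.d.\ shocks. Theorem \ref{T3} replaces this constant by the true order $K_N$. The bounded hazard rate condition comes from the bandit analysis of \citet{ALT}. \citet{NTF} treat correlated Gaussian perturbations on structured action sets, which we do not consider.

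The proof of Theorem \ref{T4}(ii) uses two standard ideas from probability. One is the comparison of sampling with and without replacement behind finite de Finetti theorems \citep{DF}. The other is the truncated second moment estimate for the random energy model of \citet{Derrida}.

\section{Final remarks}\label{s7}

We have determined the worst-case regret of the SSA for every RUM, up to a universal factor at each horizon and exactly in the $\sqrt T$ regime. Our lower bounds concern a fixed shock distribution and a constant $\eta$, as in (\ref{melo}). They do not apply to rules that change with the time remaining, so $c_N$ is not the minimax constant of prediction with expert advice. We have not closed the gap between $\delta_0$ and $\delta_1$, and we have not shown that $\log N-c_N$ converges.

\appendix
\section{Proofs}\label{Proofs}

For $z\in\RR^N$, $h>0$ and $u\in[-1,1]^N$, define
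\[
g_h(z,u)=\langle u,\,p(z+hu)-p(z)\rangle=\EE\big[u_{I(z+\epsilon+hu)}-u_{I(z+\epsilon)}\big].
\]
The first two lemmas relate this quantity to near ties and to regret.

\begin{lemma}\label{L1}
We have $0\le g_h(z,u)\le2Q(h)$. Moreover, for each $z$ and $h$, some sign vector $u$ satisfies $g_h(z,u)\ge\frac12\PP(\gap(z+\epsilon)\le h)$.
\end{lemma}

\begin{proof}
Let $v=z+\epsilon$, $i=I(v)$ and $i'=I(v+hu)$. Adding $v_i\ge v_{i'}$ to $v_{i'}+hu_{i'}\ge v_i+hu_i$ gives $u_{i'}\ge u_i$. If $i\ne i'$, the gap vanishes somewhere on the segment from $v$ to $v+hu$, since otherwise the maximizer would be constant along it. The gap is $2$-Lipschitz for $\|\cdot\|_\infty$, so in that case $\gap(v+hu/2)\le h$. As $u_{i'}-u_i\le2$, the first claim follows.

Now draw $u$ uniformly among sign vectors. Suppose $\gap(v)\le h$, and take $j\ne i$ with $v_j\ge v_i-h$. With probability $1/4$ we have $u_i=-1$ and $u_j=1$. Then coordinate $j$ of $v+hu$ is at least $v_i$, while each coordinate with sign $-1$ is at most $v_i-h$. Hence $u_{i'}-u_i=2$. Averaging over $\epsilon$ and $u$ proves the second claim.
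\end{proof}

\begin{lemma}\label{L2}
Let $h=1/\eta$, and let $m,k,n\ge0$ be integers with $2m+2k+n\le T$. If $\|z\|_\infty\le mh$ and $u\in[-1,1]^N$, then
\[
W(T,\eta)\ge k\,g_h(z,u)+B(n,\eta).
\]
\end{lemma}

\begin{proof}
Fix $i\in A$, and let $u^i$ be the sign vector whose only positive coordinate is $i$. The environment plays $\eta z/m$ for $m$ periods, the pair $u,-u$ a total of $k$ times, $-\eta z/m$ for $m$ periods, $u^i$ for $n$ periods, and $0$ afterwards.

A step from $\theta$ to $\theta+v$ and the reverse step together pay the DM $-g_h(h\theta,v)\le0$. The first $2m+2k$ periods consist of such pairs. They therefore pay at most $-kg_h(z,u)$, and they end at $\theta=0$. After $l$ further periods, alternative $i$ leads every other one by $2l$, and it is not chosen if $\eta D_i>2l$. So in the next $n$ periods the DM falls behind $i$ by at least
\[
\sum_{l=0}^{n-1}2\,\PP(\eta D_i>2l)\ge\int_0^{2n}\PP(\eta D_i>y)\,dy=\EE\min\{\eta D_i,2n\}.
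\]
It remains to maximize over $i$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
\emph{Upper bound.} We allow nondecreasing parameters $\eta_t>0$, with $\eta_0=\eta_1$, and show that
\begin{equation}\label{anytime}
R^T\le B(T,\eta_T)+2\sum_{t=1}^TQ(1/\eta_t).
\end{equation}
Let $I_t=I(\theta_{t-1}+\eta_t\epsilon)$, $I_t'=I(\theta_t+\eta_t\epsilon)$ and $\Psi_t=\max_j(\theta_{jt}-\eta_tD_j)$. Then $\Psi_0=0$, and the maximum defining $\Psi_t$ is attained at $I_t'$. Since $D_j\ge0$ and $\eta_t\ge\eta_{t-1}$, we get $\Psi_t\le\Psi_{t-1}+u_{I_t',t}$. So for the best alternative $i$ in hindsight,
\[
\theta_{iT}-\sum_{t=1}^Tu_{I_t',t}\le\theta_{iT}-\Psi_T\le\eta_TD_i.
\]
The left side is also at most $2T$, so its expectation is at most $B(T,\eta_T)$. Finally, $\EE u_{I_t,t}=\langle u_t,x_t\rangle$, and $\EE[u_{I_t',t}-u_{I_t,t}]\le2Q(1/\eta_t)$ by Lemma \ref{L1}. This proves (\ref{anytime}).

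\smallskip
\emph{Lower bound.} Write $h=1/\eta$, $W=W(T,\eta)$, $B=B(T,\eta)$ and $Q=Q(h)$. Lemma \ref{L2} with $n=T$ gives $W\ge B$. Also $W\ge1$: choose $i$ with $p_i(0)\le1/2$, and play $u^i$ once and $0$ afterwards.

Let $m=\lfloor T/4\rfloor$. We claim that $mQ\le\frac52W$, and we may assume $m\ge1$. Take any $z$, and add a constant to its coordinates so that the largest one is $z_i=mh$. Let $z_j'=\max\{z_j,-mh\}$. On the event $D_i\le2mh$, every raised coordinate satisfies $z_j'+\epsilon_j\le z_i+\epsilon_i$. Thus $z'+\epsilon$ has the same maximum as $z+\epsilon$, and its second largest coordinate is no smaller. By Markov's inequality applied to $\min\{\eta D_i,2T\}$,
\[
\PP(\gap(z'+\epsilon)\le h)\ge\PP(\gap(z+\epsilon)\le h)-\frac B{2m}.
\]
Apply Lemmas \ref{L1} and \ref{L2} at $z'$, with $k=m$ and $n=0$, and take the supremum over $z$. We get $W\ge mQ/2-B/4$, and the claim follows from $B\le W$. Since $T\le4m+3$ and $Q\le1$,
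\[
B+2TQ\le B+8mQ+6\le W+20W+6W=27W.
\]
This completes the proof.\qed

\subsection{Proof of Corollary \ref{C1}}
Suppose $\PP(\epsilon_i-\epsilon_j=c)=q>0$ for some $i\ne j$. Take $z_i=0$ and $z_j=c$, and let the other coordinates tend to $-\infty$. This shows that $Q(h)\ge q$ for all $h$, so $W_T\ge2qT/27$.

If the RUM is tie-free, then $Q(h)\le\sum_{i<j}\sup_c\PP(|\epsilon_i-\epsilon_j-c|\le h)$. This tends to $0$ with $h$, because a continuous distribution function is uniformly continuous. By dominated convergence, $B(T,\eta_T)/T\to0$ when $\eta_T/T\to0$. Now apply (\ref{anytime}), to the given sequence or to the constant $\eta=\sqrt T$.\qed

\subsection{Proof of Theorem \ref{T2}}
We use the normalized surplus $\psi(z)=\EE\max_j(z_j-D_j)$. For every RUM it is finite, convex and $1$-Lipschitz for $\|\cdot\|_\infty$. It satisfies $\psi(0)=0$ and $\psi(z)\ge\max_jz_j-\Gamma$.

\begin{lemma}\label{L3}
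\begin{itemize}
\item[(i)] $\pk(X_{S,S'}(z))\le\kappa/4$ for all $z$ and all disjoint nonempty $S,S'$.
\item[(ii)] If the RUM is tie-free, then $\kappa$ is the supremum of $g_h(z,u)/h$ over all $z$, $h>0$ and sign vectors $u$.
\item[(iii)] If $\kappa<\infty$, then $\psi(z+v)\le\psi(z)+\langle p(z),v\rangle+\frac\kappa2\|v\|_\infty^2$ for all $z,v$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let the coordinates of $z$ outside $S\cup S'$ tend to $-\infty$. Then $X_{S,A\setminus S}(z)=X_{S,S'}(z)$ with probability tending to one.

(ii) Constant sign vectors give $g_h=0$. For any other, let $S=\{i:u_i=1\}$ and $X=X_{S,A\setminus S}(z)$. Then $\langle u,p(z)\rangle=2\PP(X>0)-1$, and passing to $z+hu$ adds $2h$ to $X$. Hence
\[
\frac{g_h(z,u)}h=4\,\frac{\PP(-2h<X\le0)}{2h}.
\]
Adding a constant to $z$ on $S$ translates $X$, so every interval is obtained in this way.

(iii) By (i) the RUM is tie-free. Dominated convergence then gives $\nabla\psi=p$, and $p$ is continuous. Convolve $\psi$ with a smooth compactly supported probability density. By (ii), each Hessian $H$ of the resulting convex function satisfies $u^\top Hu\le\kappa$ for sign vectors $u$. A convex function on the cube is maximized at a vertex, so $v^\top Hv\le\kappa\|v\|_\infty^2$ for all $v$. Apply Taylor's formula and let the support of the density shrink to $0$.
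\end{proof}

Part (i) of the theorem follows from $|\epsilon_i-\epsilon_j|\le D_i+D_j$ and $D_i\le\sum_j|\epsilon_j-\epsilon_i|$, together with
\[
\max_{i<j}\pk(\epsilon_i-\epsilon_j)\le\kappa/4\le\sum_{i<j}\pk(\epsilon_i-\epsilon_j).
\]
Here the first inequality is Lemma \ref{L3}(i), and the second is a union bound.

For the upper bound in (ii), summing Lemma \ref{L3}(iii) along the points $\theta_t/\eta$ gives
\[
\max_i\theta_{iT}-\eta\Gamma\le\eta\,\psi(\theta_T/\eta)\le\sum_{t=1}^T\langle u_t,x_t\rangle+\frac{\kappa T}{2\eta}.
\]
Minimizing over $\eta$ yields $W_T\le\sqrt{2\kappa\Gamma T}$.

We prove the lower bound in (ii) together with (iii). If the RUM is not tie-free, then $\kappa=\infty$, and $W_T$ is linear in $T$ by the proof of Corollary \ref{C1}. So assume it is tie-free, which implies $\Gamma>0$. Fix $0<\kappa'<\kappa$ and $0<\Gamma'<\Gamma$. Choose $r$ with $\max_i\EE\min\{D_i,2r\}\ge\Gamma'$, so that
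\begin{equation}\label{Bn}
B(n,\eta)\ge\eta\Gamma'\qquad\text{whenever }n\ge r\eta.
\end{equation}
By Lemma \ref{L3}(ii), choose $z_0$, $h_0$ and a sign vector $u$ with $g_{h_0}(z_0,u)\ge\kappa'h_0$.

Given $\eta$, put $h=1/\eta$ and $l=\lceil\eta h_0\rceil$. By telescoping and the nonnegativity in Lemma \ref{L1},
\[
\sum_{j=0}^{l-1}g_h(z_0+jhu,u)=g_{lh}(z_0,u)\ge g_{h_0}(z_0,u)\ge\kappa'h_0.
\]
Hence some $z$ with $\|z\|_\infty\le r_0:=\|z_0\|_\infty+h_0$ satisfies $g_h(z,u)\ge\kappa'/(\eta+1/h_0)$.

If $\eta\le T^{3/4}$, apply Lemma \ref{L2} with $m=\lceil r_0\eta\rceil$, $n=\lceil r\eta\rceil$ and $k=\lfloor(T-2m-n)/2\rfloor$. Then $k=T/2-O(T^{3/4})$ uniformly in $\eta$, and
\[
W(T,\eta)\ge\frac{k\kappa'}{\eta+1/h_0}+\eta\Gamma'\ge2\sqrt{k\kappa'\Gamma'}-\frac{\Gamma'}{h_0}.
\]
If $\eta>T^{3/4}$ and $T$ is large, then $W(T,\eta)\ge B(T,\eta)\ge B(T,T^{3/4})\ge\Gamma'T^{3/4}$ by (\ref{Bn}). Therefore $\liminf_TW_T/\sqrt T\ge\sqrt{2\kappa'\Gamma'}$. Let $\kappa'\uparrow\kappa$ and $\Gamma'\uparrow\Gamma$.\qed

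\subsection{Proof of Proposition \ref{P1}}
The shocks are centered, so $\Gamma=\varphi(0)$. Write $\varphi=\log\sum_ke^{v_k}$, where $v_k=\lambda_k\log\sum_i(\alpha_{ik}e^{z_i})^{1/\lambda_k}$. Draw a nest $k$ with probability proportional to $e^{v_k}$, and then an alternative $i$ with probability proportional to $(\alpha_{ik}e^{z_i})^{1/\lambda_k}$. The first two derivatives of $v_k$ in the direction of a sign vector $u$ are $\EE[u_i\mid k]$ and $\Var(u_i\mid k)/\lambda_k$. The latter vanishes for singleton nests. By the law of total variance,
\[
u^\top\nabla^2\varphi\,u=\Var\big(\EE[u_i\mid k]\big)+\EE\Big[\frac{\Var(u_i\mid k)}{\lambda_k}\Big]\le\frac{\Var(u_i)}{\lambda_*}\le\frac1{\lambda_*}.
\]
Lemma \ref{L3}(ii) gives $\kappa\le1/\lambda_*$. In an NL model some difference $\epsilon_i-\epsilon_j$ is logistic with scale $\lambda_*$. Its peak density is $1/(4\lambda_*)$, so Lemma \ref{L3}(i) gives equality.\qed

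\subsection{Proof of Theorem \ref{T3}}
Let $X,Y$ be independent, with independent copies $X',Y'$. Let $a_k$ and $b_k$ be the probabilities that $X$ and $Y$ lie in $[kh,(k+1)h)$. Then $\sum_ka_k^2\le\PP(|X-X'|\le h)$, and likewise for $Y$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cross}
\PP(|X-Y|\le h)\le\sum_{|k-l|\le1}a_kb_l\le3\sqrt{\PP(|X-X'|\le h)\,\PP(|Y-Y'|\le h)}.
\end{equation}

\emph{Upper bound on $Q$.} Fix $z$. Let $\pi_i$ be the law of $z_i+\epsilon_i$, and let $\Lambda(y)=\sum_i\pi_i([y,\infty))$. Conditioning on the two largest coordinates,
\[
\PP(\gap(z+\epsilon)\le h)=\sum_{i\ne j}\iint_{y\le x\le y+h}\ \prod_{k\ne i,j}\big(1-\pi_k([y,\infty))\big)\,\pi_i(dx)\,\pi_j(dy).
\]
The product is at most
\[
\min\{1,e^{2-\Lambda(y)}\}=\int_0^\infty e^{-t}\,\mathbf 1\{y\in H_t\}\,dt,\qquad H_t=\{y:\Lambda(y)\le t+2\}.
\]
The set $H_t$ is a closed upper half-line or all of $\RR$, so $y\in H_t$ implies $x\in H_t$. Writing $\pi_i^t$ for the restriction of $\pi_i$ to $H_t$, we obtain
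\[
\PP(\gap(z+\epsilon)\le h)\le\int_0^\infty e^{-t}\sum_{i<j}(\pi_i^t\otimes\pi_j^t)\{|x-y|\le h\}\,dt.
\]
For fixed $t$, let $s_i=\max\{\pi_i(H_t),1/N\}$. Then $\sum_is_i\le t+3$, and $\pi_i^t$ is at most $s_i$ times the law of $z_i+\xi_{s_i}$. By (\ref{cross}), the term indexed by $i,j$ is at most $3s_is_jC_N(h)$. Therefore
\[
Q(h)\le\frac32\,C_N(h)\int_0^\infty e^{-t}(t+3)^2\,dt=\frac{51}2\,C_N(h).
\]

\emph{Lower bound on $Q$.} Fix $s\in[1/N,1]$, and let $n=\max\{2,\lceil1/s\rceil\}\le N$. Set $n$ coordinates of $z$ to $0$ and let the others tend to $-\infty$. Consider the event that exactly two of these $n$ shocks satisfy $F(\epsilon_i)\ge1-s$, and that these two are within $h$ of each other. It shows that
\[
Q(h)\ge\binom n2s^2(1-s)^{n-2}\,\PP(|\xi_s-\xi_s'|\le h).
\]
If $n=2$, the coefficient is at least $1/4$. If $n\ge3$, then $1/n\le s<1/(n-1)$, and the coefficient is at least $\frac{n-1}{2n}e^{-1}\ge1/9$.

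\smallskip
\emph{Curvature.} Lemmas \ref{L1} and \ref{L3}(ii) give
\[
\tfrac12\sup_{h>0}Q(h)/h\le\kappa\le2\sup_{h>0}Q(h)/h.
\]
So it suffices to show that $\sup_hC_N(h)/h=2K_N$. If $\xi_s$ has a density $f_s\in L^2$, then $\xi_s-\xi_s'$ has a continuous density, with maximum $\|f_s\|_2^2$ at $0$. Hence $\sup_h\PP(|\xi_s-\xi_s'|\le h)/h=2\|f_s\|_2^2$. Conversely, suppose this supremum is finite. The histogram of $\xi_s$ with mesh $h$ has squared $L^2$ norm $\sum_ka_k^2/h$, which is then bounded. A weak limit point as $h\to0$ is an $L^2$ density of $\xi_s$. Taking the supremum over $s$ proves the identity, including the case $K_N=\infty$. The last assertion of the theorem follows from Theorem \ref{T2}.\qed

\subsection{Details for Example \ref{E1}}
The tails are exponential, so $\Gamma=O(\log N)$. If $\alpha>1/2$, then $f\in L^2$ and the hazard rate is bounded on $[1,\infty)$. Hence $\sup_NK_N<\infty$, and Theorems \ref{T2} and \ref{T3} apply.

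Now fix $N$. Then $B(T,\eta)\asymp\min\{\eta,T\}$. For $h\le1/2$, Theorem \ref{T3} and (\ref{cross}) give
\[
Q(h)\asymp\PP(|\epsilon_1-\epsilon_2|\le h)\asymp h^{2\alpha}\sum_{k\ge1}k^{2\alpha-2}e^{-2kh}.
\]
This is of order $h\log(1/h)$ if $\alpha=1/2$, and of order $h^{2\alpha}$ if $\alpha<1/2$. Minimizing over $\eta$ in Theorem \ref{T1} gives the stated rates.\qed

\subsection{Proofs of Proposition \ref{P2} and Corollary \ref{C2}}
Let $F$ be regular, and fix $z$ and a nonempty $S\subseteq A$. Let $f_S$ be the density of $\max_{i\in S}(z_i+\epsilon_i)$. On the interior of its support, put $s_i=-\log F(x-z_i)$ and $s=\sum_{i\in S}s_i$. The maximum has distribution function $e^{-s}$, and $ds_i/dx=-\rho(s_i)$. Hence $f_S=e^{-s}\sum_{i\in S}\rho(s_i)$. Changing variables from $x$ to $s$ gives
\begin{equation}\label{L2norm}
\|f_S\|_2^2=\int_0^\infty e^{-2s}\sum_{i\in S}\rho(s_i)\,ds.
\end{equation}
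Similarly, for real $\nu\ge1$,
\begin{equation}\label{meanmax}
\int_\RR(F-F^\nu)\,dx=\int_0^\infty\frac{e^{-s}-e^{-\nu s}}{\rho(s)}\,ds.
\end{equation}
For integrable shocks, the left side of (\ref{meanmax}) is the mean of $F^\nu$ minus the mean of $F$, which is $\Gamma$ when $\nu=N$. For $\rho(s)=s$ the right side equals $\log\nu$, by Frullani's formula. Finally, independence and the Cauchy--Schwarz inequality give
\begin{equation}\label{CS}
\pk(X_{S,S'}(z))\le\|f_S\|_2\,\|f_{S'}\|_2,
\end{equation}
with equality when $f_S=f_{S'}$.

\smallskip
\emph{Proposition \ref{P2}(i).} Let $J(k)=\int_0^\infty k\rho(s/k)e^{-2s}ds$ for $k>0$. If $|S|=k$, then (\ref{L2norm}) and concavity give $\|f_S\|_2^2\le J(k)$, with equality at $z=0$. Concavity also gives $J(k)+J(N-k)\le2J(N/2)$. By (\ref{CS}),
\[
\kappa\le4J(N/2)=N^2\int_0^\infty\rho(s)e^{-Ns}\,ds=N^2\int f^2F^{N-2}.
\]
For even $N$, equality is attained at $z=0$ and $|S|=N/2$.

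\smallskip
\emph{Proposition \ref{P2}(ii).} Here $\rho$ is superadditive, so $\sum_i\rho(s_i)\le\rho(s)$ and $\|f_S\|_2\le\|f\|_2$. Thus $\kappa\le4\|f\|_2^2$. Lemma \ref{L3}(i), applied to two singletons, gives equality.

\smallskip
\emph{Corollary \ref{C2}.} For the normal distribution let $r=f/F$, so that $r'=-r(x+r)$. Differentiating (\ref{rho}) gives $\rho'(-\log F(x))=x+r(x)$. The derivative of the right side is $1-r(x+r)=\Var(\epsilon_1\mid\epsilon_1\le x)>0$. Since $-\log F$ is decreasing, $\rho$ is concave. Integration by parts gives
\[
m_N=N\int xfF^{N-1}=N(N-1)\int f^2F^{N-2}.
\]
So $\Gamma=m_N$ and $\kappa\le\frac N{N-1}m_N$, with equality for even $N$. For the exponential distribution, $\rho(s)=e^s-1$. Hence $\kappa=2$, while $\Gamma=\sum_{j=2}^N1/j$. Now apply Theorem \ref{T2}.\qed

\subsection{Proof of Theorem \ref{T4}(i)}
The distribution $F_*$ is regular, with
\[
\rho(s)=s\quad(s\le\tfrac32),\qquad\rho(s)=\tfrac32e^{(s-3/2)/2}\quad(s\ge\tfrac32).
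\]
Let $q(s)=\rho(s)-s$. This function vanishes on $(0,\frac32]$. On $[\frac32,\infty)$ it is strictly convex, with initial slope $-\frac14$. So it is negative up to some point $s_*$ and positive afterwards. Moreover,
\[
\int_{3/2}^\infty\rho(s)e^{-2s}\,ds=e^{-3}=\int_{3/2}^\infty se^{-2s}\,ds.
\]
If $w\ge0$ is nonincreasing on $[\frac32,\infty)$, then $q(s)w(s)\le q(s)w(s_*)$, and so
\begin{equation}\label{crossing}
\int_0^\infty q(s)e^{-2s}w(s)\,ds\le0.
\end{equation}

\emph{Curvature.} Fix $z$, $S$ and $i\in S$, in the notation of (\ref{L2norm}). Regard $s$ and the $s_j$ as functions of $r=s_i$, which ranges over an interval $(0,\bar r)$ with $\bar r\le\infty$. Then $ds_j/dr=\rho(s_j)/\rho(r)$, so $s'=1+\sum_{j\ne i}\rho(s_j)/\rho(r)$, where the sum is over $j\in S$. Thus
\begin{equation}\label{onecoord}
\int_0^\infty q(s_i)e^{-2s}\,ds=\int_0^\infty q(r)e^{-2r}w(r)\,dr,
\end{equation}
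where $w=s'e^{-2(s-r)}$ on $(0,\bar r)$ and $w=0$ afterwards.

On $(0,\bar r)$ the function $w$ is continuous and piecewise smooth. Let $\frac32<r<\bar r$. Then $\rho(r)\ge1$, so for $j\ne i$ and away from finitely many points,
\[
\rho'(s_j)-\rho'(r)\le\max\{1,\rho(s_j)\}\le\rho(r)+\rho(s_j)\le\rho(r)\,s'.
\]
It follows that
\[
s''=\sum_{j\ne i}\frac{\rho(s_j)}{\rho(r)}\cdot\frac{\rho'(s_j)-\rho'(r)}{\rho(r)}\le(s'-1)s'.
\]
Hence $w'=\big(s''-2s'(s'-1)\big)e^{-2(s-r)}\le0$. By (\ref{crossing}), the integral (\ref{onecoord}) is nonpositive. Summing over $i\in S$ in (\ref{L2norm}), we get
\[
\|f_S\|_2^2\le\int_0^\infty se^{-2s}\,ds=\frac14,
\]
with equality for singletons. Now (\ref{CS}) and Lemma \ref{L3}(i) give $\kappa=1$.

\smallskip
\emph{Bias.} By (\ref{meanmax}),
\[
\log N-\Gamma=\int_{3/2}^\infty(e^{-s}-e^{-Ns})\frac{q(s)}{s\rho(s)}\,ds.
\]
Inequality (\ref{crossing}) with $w(s)=e^{-(N-2)s}/(s\rho(s))$ shows that deleting the term $e^{-Ns}$ does not increase the integral. Hence
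\[
\log N-\Gamma\ge\int_{3/2}^\infty e^{-s}\Big(\frac1s-\frac1{\rho(s)}\Big)ds=\delta_0.
\]
The regret bound follows from Theorem \ref{T2}.\qed

\subsection{Proof of Theorem \ref{T4}(ii)}
Take a RUM with finite bias and curvature. We may rescale it so that $\kappa=1$, and subtract $\max_j\epsilon_j$ from every shock so that $\epsilon_i=-D_i$. We must show that $\Gamma\ge\log N-\delta_1-o(1)$. All error terms below depend only on $N$.

Let $h=N^{-1/12}$. Let $J_1,J_2,\dots$ be uniform on $A$, and let $V_1,V_2,\dots$ be centered standard Gumbel variables, all independent of each other and of $\epsilon$. Put
\[
\zeta_k=\epsilon_{J_k}+hV_k.
\]
Given $\epsilon$, the $\zeta_k$ are i.i.d.\ with a regular distribution function $F$, which is a finite mixture of Gumbel distributions. Both $F$ and its function $\rho$ are random. Define
\[
\mu(\nu)=\EE\int_\RR(F-F^\nu)\,dx\quad(\nu\ge1),\qquad
\chi(z)=\EE\max_{i\le N}(z_i+\zeta_i)-\EE\zeta_1.
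\]

\smallskip
\emph{Step 1: the curvature constrains $\rho$.} For even $n\ge2$, let
\[
X=\max_{k\le n/2}\zeta_k-\max_{n/2<k\le n}\zeta_k.
\]
Condition on $J_1,\dots,J_n$. If they are distinct, then conditioning further on the $V_k$ and using Lemma \ref{L3}(i) bounds the density of $X$ by $1/4$. Otherwise, conditioning further on $\epsilon$ makes $X$ logistic with scale $h$, which bounds the density by $1/(4h)$. The second case has probability at most $\min\{1,n^2/N\}$. Hence
\[
4\pk(X)\le1+h^{-1}\min\{1,n^2/N\}.
\]
On the other hand, given $\epsilon$ alone, $X$ has a continuous density. By (\ref{L2norm}), its value at $0$ is $\frac{n^2}4\int_0^\infty\rho(s)e^{-ns}ds$. Fatou's lemma, applied to $\PP(|X|\le b\mid\epsilon)/(2b)$ as $b\downarrow0$, gives
\begin{equation}\label{constraint}
\EE\int_0^\infty\rho(s)e^{-ns}\,ds\le\frac1{n^2}+\frac1h\min\Big\{\frac1{n^2},\frac1N\Big\}\qquad(n=2,4,6,\dots).
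\end{equation}

\smallskip
\emph{Step 2: the maximum of a small sample.} Let $\nu\ge3$ be an odd integer, and write
\[
a(s)=e^{-s}-e^{-\nu s},\qquad\sigma(s)=\frac{s\sqrt{\cosh s}}{\sinh s}.
\]
We combine the inequalities (\ref{constraint}) with the positive weights
\[
\omega_n=2(\min\{n,\nu\}-1)=2(n-1)-2\max\{n-\nu,0\}.
\]
Since $2\sum_{j=1,3,5,\dots}je^{-js}=\cosh s/\sinh^2s$, we have
\[
M(s):=\sum_{n=2,4,6,\dots}\omega_ne^{-ns}=\frac{a(s)\sigma(s)^2}{s^2}.
\]
Also $n^{-2}=\int_0^\infty se^{-ns}ds$, $\omega_n\le2\nu$ and $\sum_n\min\{n^{-2},N^{-1}\}=O(N^{-1/2})$. Hence
\[
\EE\int_0^\infty M\rho\,ds\le\int_0^\infty\frac{a\sigma^2}s\,ds+O\Big(\frac\nu{h\sqrt N}\Big).
\]
The arithmetic--geometric mean inequality gives $a/\rho\ge2a\sigma/s-M\rho$. So (\ref{meanmax}) yields
\[
\mu(\nu)+O\Big(\frac\nu{h\sqrt N}\Big)\ge\int_0^\infty\frac as(2\sigma-\sigma^2)\,ds=\log\nu-\int_0^\infty\frac as(1-\sigma)^2\,ds\ge\log\nu-\delta_1.
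\]
The function $\mu$ is nondecreasing, so a real $\nu$ may be rounded down to an odd integer. We conclude that
\begin{equation}\label{small}
\mu(\nu)\ge\log\nu-\delta_1-o(1)\qquad\text{uniformly for }N^{1/6}\le\nu\le N^{1/3}.
\end{equation}

\smallskip
\emph{Step 3: unequal utilities.} For every $z\in\RR^N$ and every probability vector $w$,
\begin{equation}\label{race}
\chi(z)\ge\sum_{i:\,w_i>0}w_i\big(z_i+\mu(1/w_i)\big).
\end{equation}
Indeed, given $\epsilon$, the variables $U_i=F(\zeta_i)$ are independent and uniform. Among the $i$ with $w_i>0$, select the one that maximizes $U_i^{1/w_i}$. The probability that $i$ is selected and $U_i\le v$ is $\int_0^vy^{(1-w_i)/w_i}dy=w_iv^{1/w_i}$. So $i$ is selected with probability $w_i$, and on that event $\zeta_i$ has distribution function $F^{1/w_i}$. The maximum of $z_i+\zeta_i$ is at least the selected value, which proves (\ref{race}).

\smallskip
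\emph{Step 4: Gaussian utilities.} Let $t=\frac32\log N$, and let $Z$ have i.i.d.\ centered normal coordinates of variance $t$, independent of everything else. We bound $\EE\chi(Z)$ from both sides.

For the upper bound, let $Z^{(n)}$ be $\sqrt{t/n}$ times the sum of $n$ independent uniform sign vectors. Applying Lemma \ref{L3}(iii) to each summand gives $\EE\psi(Z^{(n)})\le t/2$. Since $\psi$ is Lipschitz and $Z^{(n)}$ is bounded in $L^2$, the central limit theorem gives $\EE\psi(Z)\le t/2$. Next, if $\Phi$ is the distribution function of $Z_1$, then for all $y$,
\[
\prod_{i=1}^N\Phi(y-\epsilon_i)\le\Big(\frac1N\sum_{j=1}^N\Phi(y-\epsilon_j)\Big)^N.
\]
Thus, given $\epsilon$, the variable $\max_i(Z_i+\epsilon_i)$ stochastically dominates $\max_i(Z_i+\epsilon_{J_i})$. Its expectation is $\EE\psi(Z)$. Since $\EE\max_{i\le N}V_i=\log N$ and $\EE\zeta_1\ge-\Gamma$, we obtain
\begin{equation}\label{chiupper}
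\EE\chi(Z)\le\frac t2+h\log N+\Gamma=\frac34\log N+\Gamma+o(1).
\end{equation}

For the lower bound, let
\[
Y_i=e^{Z_i}\,\mathbf 1\{|Z_i-t|\le\tfrac1{20}\log N\},\qquad Y=\sum_{i=1}^NY_i.
\]
Each nonzero $Y_i$ lies in $[N^{1.45},N^{1.55}]$. Exponential tilting gives
\[
\EE Y=Ne^{t/2}\,\PP(|Z_1|\le\tfrac1{20}\log N)=(1-o(1))N^{7/4}.
\]
Also $\Var Y\le N^{1.55}\,\EE Y\le N^{3.3}$. By Chebyshev's inequality, the event $\mathcal E=\{|Y-\EE Y|\le N^{1.7}\}$ has probability at least $1-N^{-0.1}$.

On $\mathcal E$, take $w_i=Y_i/Y$. For large $N$, every nonzero weight satisfies $N^{1/6}\le1/w_i\le N^{1/3}$ and $Z_i+\log(1/w_i)=\log Y$. So (\ref{small}) and (\ref{race}) give
\[
\chi(Z)\ge\log Y-\delta_1-o(1)=\tfrac74\log N-\delta_1-o(1)\qquad\text{on }\mathcal E.
\]
Off $\mathcal E$ we use $\chi(Z)\ge Z_1$, which contributes at least $-\sqrt{tN^{-0.1}}$ to the expectation. Since $N^{-0.1}\log N\to0$, we get $\EE\chi(Z)\ge\frac74\log N-\delta_1-o(1)$. Together with (\ref{chiupper}), this gives $\Gamma\ge\log N-\delta_1-o(1)$.\qed

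\subsection{The values of $\delta_0$ and $\delta_1$}
The exponential integral in $\delta_0$ equals $0.100019\ldots$, and $\frac49e^{-3/2}=0.099168\ldots$.

For $\delta_1$, expand the square and integrate over $(b,\infty)$. Let $\gamma$ be Euler's constant, and let $\ell=\int_0^1x^2(1-x^4)^{-1/2}dx=0.599070\ldots$ be the second lemniscate constant. As $b\downarrow0$, up to $o(1)$,
\begin{align*}
\int_b^\infty\frac{e^{-s}}s\,ds&=-\log b-\gamma,\\
\int_b^\infty\frac{se^{-s}\cosh s}{\sinh^2s}\,ds&=1+\int_b^\infty\frac{2(1-s)}{e^{2s}-1}\,ds=-\log b+1-\log2-\frac{\pi^2}{12},\\
\int_b^\infty\frac{e^{-s}\sqrt{\cosh s}}{\sinh s}\,ds&=\int_{\sqrt{\cosh b}}^\infty\frac{2\,dy}{y^4-1}-2\int_1^\infty\Big(\frac{y^2}{\sqrt{y^4-1}}-1\Big)dy\\
&=-\log b+\frac32\log2-\frac\pi4-2(1-\ell).
\end{align*}
The second identity is an integration by parts. The third uses $y=\sqrt{\cosh s}$. Its last integral equals $1-\ell$, as one sees by putting $x=1/y$ and differentiating $(1-\sqrt{1-x^4})/x$. Therefore
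\[
\delta_1=5+\frac\pi2-\frac{\pi^2}{12}-\gamma-4\log2-4\ell=0.00224\ldots
\]

\end{document}
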